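# Staircase Eigenvalue Bounds for the Higher-Order GSVD of Rank-Deficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order generalized singular value decomposition (HO-GSVD) factors $N$ matrices $A_i\in\mathbb R^{m_i\times n}$ over a shared right basis. The version of Kempf, Goulart and Duncan requires only that the stacked matrix have full column rank. Its basis comes from a symmetric matrix $T_\pi$, whose eigenvalues are known to lie in an interval that is independent of the ranks. We bound each eigenvalue separately in terms of the rank excess $\sum_i\operatorname{rank}(A_i)-n$. For $N\ge5$ and every index $k$ outside the window $d/(N-1)<k<d/(N-3)$, we determine the exact range of the $k$th smallest eigenvalue over all datasets of excess at most $d$. Its lower end is found by rounding $1+d/k$ down to the set of scalars $c$ for which $cI$ is a sum of $N$ orthogonal projectors. The same formula holds for the two extreme eigenvalues for all $N\ge2$, and for an explicit range of other indices when $N\le4$. Inside the window it can fail. We also give a negative answer to a question of the same authors on the intermediate eigenvalues of $T_\pi$, and prove a corrected equivalence.

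## 1. Introduction

The *generalized singular value decomposition* (GSVD) [11] expresses two matrices with the same number of columns in a common right basis. The *higher-order GSVD* (HO-GSVD) of Ponnapalli, Saunders, Van Loan and Alter [10] does so for $N\ge2$ matrices $A_i\in\mathbb R^{m_i\times n}$ of full column rank, in the form $A_i=U_i\Sigma_iV^T$.

Kempf, Goulart and Duncan [5] removed the rank condition on the individual matrices. They assume, as we do throughout, that $A=[A_1^T,\dots,A_N^T]^T$ has rank $n$. For a parameter $\pi>0$, they take the columns of $V$ to be eigenvectors of
$$
S_\pi=\frac1{N(N-1)}\sum_{i\ne j}D_{i,\pi}D_{j,\pi}^{-1},\qquad D_{i,\pi}=A_i^TA_i+\pi A^TA .
$$
Let $A=QR$ be a thin QR factorization, partitioned so that $A_i=Q_iR$. The matrices $P_i=Q_i^TQ_i$ satisfy
$$
P_i\succeq0,\qquad P_1+\dots+P_N=I, \tag{1.1}
$$
and by [5, App. A],
$$
R^{-T}S_\pi R^T=\frac{(1+\pi N)T_\pi-I}{N-1},\qquad T_\pi=\frac1N\sum_{i=1}^N(P_i+\pi I)^{-1}. \tag{1.2}
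$$
In terms of the decreasing function
$$
\phi_\pi(c)=\frac1\pi\Big(1-\frac{c}{N(1+\pi c)}\Big),
$$
their main theorem [5, Thm. 2.1] states that all eigenvalues of $T_\pi$ lie in
$$
[\tau_{\min},\tau_{\max}]=[\phi_\pi(N),\phi_\pi(1)]. \tag{1.3}
$$
The lower end identifies directions that are *common* to all matrices, and the upper end identifies directions that are *isolated* in one matrix. To our knowledge, (1.3) has not been improved. Other recent multi-matrix factorizations, such as [6, 12], use different models.

A limitation of (1.3) is that it treats all eigenvalues alike and ignores the ranks. It therefore cannot tell whether an eigenvalue near $\tau_{\max}$ reflects the data or is forced by the sizes of the matrices. We address this by asking for the exact range of each eigenvalue when $\sum_i\operatorname{rank}(A_i)\le n+d$. Write the eigenvalues of $T_\pi$ as
$$
\tau_k=\phi_\pi(\eta_k),\qquad \tau_1\le\dots\le\tau_n,\qquad N\ge\eta_1\ge\dots\ge\eta_n\ge1 .
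$$
A Schur complement formula and a trace argument will give $\eta_k\le1+d/k$. For large $k$, however, the best bound is a staircase below this curve. For $N\ge5$, at most $(N-1)d$ of the numbers $\eta_k$ exceed $1$, at most $(N-2)d$ exceed $N/(N-1)$, and these are the first two of infinitely many such restrictions. Theorem 2.1 shows that the resulting bound is exact for every $\pi>0$, except in a window of indices contained in $d/(N-1)<k<d/(N-3)$.

The levels of the staircase are known from the work of Kruglyak, Rabanovich and Samoĭlenko [7, 8] on sums of orthogonal projectors. Projectors that sum to a multiple of $I$ are also called tight fusion frames [1, 2], and our extremal datasets use the constructions in [2, 7]. The new ingredients are an inertia argument that exploits (1.1), and the construction of tight fusion frames whose isometries have a common left inverse.

Section 2 states and proves the bounds. Section 3 answers the question of [5] about eigenvalues between the common and the isolated ones. Section 4 shows that in the excluded window the best bound on $\eta_k$ can depend on $\pi$. Section 5 compares the result with existing bounds, and Section 6 applies it to the image dataset of [5].

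All projectors are orthogonal. We write $X^*$ for the conjugate transpose, $\|X\|_F$ for the Frobenius norm, and $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ for the eigenvalues of a Hermitian matrix. The standard basis vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

## 2. Main results

For integers $N\ge2$, $n\ge1$ and $0\le d\le(N-1)n$, let $\mathcal D(N,n,d)$ be the class of datasets $A_1,\dots,A_N$ with $n$ columns such that
$$
\operatorname{rank}(A)=n,\qquad \sum_{i=1}^N r_i\le n+d,\qquad\text{where } r_i=\operatorname{rank}(A_i).
$$
The second condition holds automatically if $A$ has at most $n+d$ rows. Every family satisfying (1.1) comes from a dataset, for instance $A_i=P_i^{1/2}$.

Put $\gamma_0=0$ and, as long as $\gamma_j<N$,
$$
\gamma_{j+1}=\frac N{N-\gamma_j}.
$$
The sequence is $0,1,2$ for $N=2$ and $0,1,\frac32,2,3$ for $N=3$. For $N\ge4$ it begins with $0,1,\frac N{N-1},\frac{N-1}{N-2}$ and increases to $\beta_-$, where $\beta_\pm=\frac12(N\pm\sqrt{N^2-4N})$. Define
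$$
\Gamma_N=\{\gamma_j\}_j\ \cup\ \{c: c(N-c)\ge N\}\ \cup\ \{N-\gamma_j\}_j .
$$
The middle set is $[\beta_-,\beta_+]$ for $N\ge4$ and is empty otherwise. By [7], $\Gamma_N$ is the set of $c$ for which $cI$ is a sum of $N$ projectors on some nonzero Hilbert space, but our proofs do not use this fact.

The gaps of $\Gamma_N$ in $[0,N]$ are the intervals $(\gamma_j,\gamma_{j+1})$ and $(N-\gamma_{j+1},N-\gamma_j)$. By the recursion, every gap has the form
$$
\big(c,\ N/(N-c)\big)\quad\text{with $c$ rational}. \tag{2.1}
$$
Let $\lfloor x\rfloor_N$ be the largest element of $\Gamma_N$ that is at most $x$. For $x\le N$, let $\lceil x\rceil_N$ be the smallest element that is at least $x$. Finally, put
$$
\theta_2=\theta_3=2,\qquad\theta_4=\tfrac53,\qquad\theta_N=\beta_+\quad(N\ge5).
$$

**Theorem 2.1.** *Let $\pi>0$, $1\le k\le n$ and $x=1+d/k$. The set of values taken by $\tau_k$ on $\mathcal D(N,n,d)$ is an interval $[\phi_\pi(c_k),\tau_{\max}]$. If*
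$$
x\le\theta_N\quad\text{or}\quad x\ge N\quad\text{or}\quad x\in\Gamma_N\quad\text{or}\quad k=n, \tag{2.2}
$$
*then*
$$
c_k=\Big\lfloor 1+\frac dk\Big\rfloor_N . \tag{2.3}
$$
*In all other cases, $\lfloor x\rfloor_N\le c_k<x$.*

Condition (2.2) always holds for $k=1$, for $k=n$ and for $N=2$. For $N\ge5$ we have $\beta_+>N-2$, so it holds for every $k$ outside $d/(N-1)<k<d/(N-3)$.

The proof rests on five lemmas. The first compares $T_\pi$ with
$$
G=\Pi_1+\dots+\Pi_N,
$$
where $\Pi_i$ is the projector onto $\operatorname{range}(P_i)$. The matrices $G$ and $\sum_iP_i^2$ appear in [5, §4], where they describe limits of eigenvectors. Define
$$
F_\pi=N(I-\pi T_\pi)=\sum_iP_i(P_i+\pi I)^{-1},\qquad H_\pi=F_\pi^{-1}-\pi I .
$$
Then $H_\pi$ has the same eigenvectors as $T_\pi$, and its eigenvalues are $1/\eta_k$.

**Lemma 2.2.** *For $0<\pi<\pi'$,*
$$
G^{-1}\preceq H_\pi\preceq H_{\pi'}\preceq\sum_iP_i^2,
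$$
*and $H_\pi\to G^{-1}$ as $\pi\to0$. In particular, $\eta_k\le\lambda_k(G)$.*

*Proof.* Replace each $Q_i$ by an $r_i\times n$ matrix with the same product $Q_i^TQ_i$. Then $\Delta=\operatorname{diag}(Q_1Q_1^T,\dots,Q_NQ_N^T)$ is positive definite, and
$$
F_\pi=Q^T(\Delta+\pi I)^{-1}Q,\qquad G=Q^T\Delta^{-1}Q,\qquad\sum_iP_i^2=Q^T\Delta Q .
$$
Complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$. Put $C=Q_\perp^T\Delta Q$ and $\Delta_\perp=Q_\perp^T\Delta Q_\perp\succ0$. Block inversion of $\Delta+\pi I$ in this basis gives
$$
H_\pi=Q^T\Delta Q-C^T(\Delta_\perp+\pi I)^{-1}C, \tag{2.4}
$$
where the last term is absent if $Q$ is square. For $\pi=0$ the same computation shows that the right side is $G^{-1}$. All claims follow. ∎

Since $\operatorname{tr}G\le n+d$ and every $\eta_j\ge1$, the lemma gives
$$
k\eta_k+(n-k)\le\sum_{j=1}^n\eta_j\le n+d,\qquad\text{so}\qquad\eta_k\le1+\frac dk . \tag{2.5}
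$$

To go below (2.5), we test $G$ against auxiliary projectors. A *tight family with constant $c$* is a list of projectors $E_1,\dots,E_N$ on a nonzero finite-dimensional real or complex space, with $\sum_iE_i=cI$. We often write $E_i=Y_iY_i^*$ with isometries $Y_i$. The dimension count in the next proof is the standard lower bound for spaces of quiver homomorphisms [4, §2.1].

**Lemma 2.3.** *Let $Y_1,\dots,Y_N\in\mathbb C^{l\times s}$, $s\ge1$, satisfy $Y_i^*Y_i=I$ and $\sum_iY_iY_i^*=cI$. The following hold for every dataset in $\mathcal D(N,n,d)$.*

*(a) If $(N-c)(n+d)<Nn$, then $\lambda_n(G)\le c$.*

*(b) If there is a matrix $J\in\mathbb C^{s\times l}$ with $JY_i=I$ for all $i$, then $G$ has at most $d(N-c)/c$ eigenvalues greater than $c$.*

*Proof.* Taking traces gives $cl=Ns$. Let
$$
\mathcal X=\{X\in\mathbb C^{l\times n}:(I-Y_iY_i^*)X\Pi_i=0\ \text{ for all } i\}.
$$
The $i$th condition consists of $(l-s)r_i$ linear equations, so
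$$
\dim\mathcal X\ge ln-(l-s)(n+d)=sn-(l-s)d. \tag{2.6}
$$
For $X\in\mathcal X$ we have $X\Pi_i=Y_iX_i$ with $X_i=Y_i^*X\Pi_i$. Hence
$$
\operatorname{tr}(XGX^*)=\sum_i\|Y_i^*X\Pi_i\|_F^2\le\sum_i\|Y_i^*X\|_F^2=c\|X\|_F^2 . \tag{2.7}
$$
Under the hypothesis of (a), the bound (2.6) is positive. Then (2.7) holds for some $X\ne0$, which proves (a).

For (b), note that $JX\Pi_i=X_i$. Thus every matrix $W_i$ with $W_i=\Pi_iW_i\Pi_i$ satisfies
$$
\operatorname{tr}\big((JX)W_i(JX)^*\big)=\operatorname{tr}(X_iW_iX_i^*)=\operatorname{tr}(XW_iX^*). \tag{2.8}
$$
First take $W_i=P_i$ and sum over $i$. By (1.1), this gives $\|JX\|_F=\|X\|_F$. The subspace $J\mathcal X\subseteq\mathbb C^{s\times n}$ therefore has the same dimension as $\mathcal X$.

Next take $W_i=\Pi_i-cP_i$. By (1.1), these matrices sum to $G-cI$. So (2.7) and (2.8) show that the Hermitian form
$$
Z\mapsto\operatorname{tr}\big(Z(G-cI)Z^*\big),\qquad Z\in\mathbb C^{s\times n},
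$$
is nonpositive on $J\mathcal X$. If $G$ has $k$ eigenvalues greater than $c$, this form is positive definite on a subspace of dimension $sk$. Hence $sk+\dim\mathcal X\le sn$, and (2.6) gives $k\le d(l-s)/s=d(N-c)/c$. ∎

The main difficulty is to produce the common left inverse $J$ when $c=\gamma_j$. This uses the following splitting lemma. For projectors $L_t$ of rank one, it is closely related to the criterion of Caves, Fuchs and Schack [3] for excluding one of three pure quantum states by a measurement.

**Lemma 2.4.** *Let $E,L_1,L_2,L_3$ be projectors on $\mathbb C^l$, where the $L_t$ have mutually orthogonal ranges. Suppose that $L_tEL_t=aL_t$ for $t=1,2,3$, with $0\le a<1/3$. Then $\ker(E)$ is an orthogonal sum $\mathcal W_1\oplus\mathcal W_2\oplus\mathcal W_3$ with $\mathcal W_t\subseteq\ker(L_t)$.*

*Proof.* If some $L_t=0$, take $\mathcal W_t=\ker(E)$. Otherwise, for $t=1,2$, let the columns of $X_t\in\mathbb C^{l\times l_t}$ be an orthonormal basis of $\operatorname{range}(L_t)$, and put $X=[X_1,X_2]$. Then
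$$
X^*EX=aI+\Xi,\qquad\Xi=\begin{bmatrix}0&\Xi_{12}\\\Xi_{12}^*&0\end{bmatrix},\qquad\Xi_{12}=X_1^*EX_2 .
$$
The spectrum of $\Xi$ is symmetric about zero and $X^*EX\succeq0$, so $-aI\preceq\Xi\preceq aI$.

Let $K$ be the projector onto $\ker(E)\cap\ker(L_3)$, and put $B=X^*KX$. We first bound $B$ from below. The orthogonal complement of $\operatorname{range}(K)$ in $\ker(L_3)$ is $(I-L_3)\operatorname{range}(E)$. For $v\in\ker(L_3)$ we can therefore write $v-Kv=(I-L_3)u$ with $Eu=u$. Since $\|L_3E\|^2=a$, we have $\|v-Kv\|^2\ge(1-a)\|u\|^2$. Consequently
$$
\|v-Kv\|^2=v^*u=(Ev)^*u\le\frac{\|Ev\|\,\|v-Kv\|}{\sqrt{1-a}} .
$$
Thus $\|Kv\|^2\ge\|v\|^2-\|Ev\|^2/(1-a)$. Applying this on $\operatorname{range}(X)\subseteq\ker(L_3)$ and using $a<1/3$, we get
$$
B\succeq\frac{(1-2a)I-\Xi}{1-a}\succ aI-\Xi\succeq0 . \tag{2.9}
$$

By (2.9), $B$ is positive definite and the compact set
$$
\mathcal C=\{\Omega:\ 0\preceq\Omega\preceq B,\ \ \Omega_{12}=-\Xi_{12}\}
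$$
contains $aI-\Xi$. Choose $\Omega\in\mathcal C$ to maximize $\operatorname{tr}\Omega_{11}-\operatorname{tr}\Omega_{22}$.

The range of $\Omega$ contains no nonzero vector $w=(0,w_2)$, because otherwise $\Omega-\varepsilon ww^*$ would be a better point of $\mathcal C$ for small $\varepsilon>0$. Hence $\operatorname{rank}(\Omega)\le l_1$. Likewise, the range of $B-\Omega$ contains no nonzero vector $w=(w_1,0)$, because otherwise $\Omega+\varepsilon ww^*$ would be better. Hence $\operatorname{rank}(B-\Omega)\le l_2$.

The Hermitian matrix $\tilde\Omega=B^{-1/2}\Omega B^{-1/2}$ has order $l_1+l_2$ and satisfies $\operatorname{rank}(\tilde\Omega)+\operatorname{rank}(I-\tilde\Omega)\le l_1+l_2$. It is therefore a projector. The matrix $O=KXB^{-1/2}$ has orthonormal columns, so $W=O\tilde\Omega O^*$ is a projector with
$$
\operatorname{range}(W)\subseteq\ker(E)\cap\ker(L_3),\qquad X^*WX=\Omega .
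$$

Put $\mathcal W_3=\operatorname{range}(W)$. Its orthogonal complement in $\ker(E)$ has the projector $W'=I-E-W$, and
$$
X_1^*W'X_2=0-\Xi_{12}+\Xi_{12}=0 .
$$
Thus $\mathcal W_1=\operatorname{range}(W'X_2)$ lies in $\ker(L_1)$. Let $\mathcal W_2$ be the orthogonal complement of $\mathcal W_1$ in $\operatorname{range}(W')$. Every $y\in\mathcal W_2$ satisfies $X_2^*y=(W'X_2)^*y=0$, so $\mathcal W_2\subseteq\ker(L_2)$. ∎

We use two standard operations on tight families [2, 7]. The *spatial complement* replaces $E_i$ by $I-E_i$, and hence $c$ by $N-c$.

The *Naimark complement* is defined for $c>1$. Let the isometry $Y_i$ have size $l\times s_i$, and let
$$
\mathcal K=\Big\{(y_1,\dots,y_N):\sum_iY_iy_i=0\Big\}.
$$
This space has dimension $\sum_is_i-l$. Its projector $\Pi_{\mathcal K}=I-c^{-1}[Y_i^*Y_j]_{i,j}$ has diagonal blocks $(1-1/c)I$. If $\iota_i$ denotes the inclusion of the $i$th block, then
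$$
Y_i'=\sqrt{c'}\,\Pi_{\mathcal K}\iota_i,\qquad c'=\frac c{c-1}, \tag{2.10}
$$
are isometries into $\mathcal K$. They form a tight family on $\mathcal K$ with constant $c'$ and the same ranks $s_i$. The recursion for $\gamma_j$ gives $1/\gamma_{j+2}=1-1/(N-\gamma_j)$, that is,
$$
(N-\gamma_j)'=\gamma_{j+2}. \tag{2.11}
$$

**Lemma 2.5.** *Let $j\ge1$ and $\gamma_j<\theta_N$. There is a complex tight family with constant $\gamma_j$ and equal ranks whose isometries can be chosen to have a common left inverse.*

*Proof.* For $j=1$, take $Y_i=e_i\in\mathbb C^N$ and $J=\mathbf 1^T$. Now let $j\ge2$. Then either $N\ge5$, or $N=4$ and $j\le4$, or $N=3$ and $j=2$.

*Step 1: a cyclic family with constant $\gamma_{j-2}$.* Call a tight family *cyclic* if $E_i=\Psi^iE\Psi^{-i}$ for a projector $E$ and a unitary $\Psi$ with $\Psi^N=I$. The zero family on $\mathbb C$ and the coordinate projectors on $\mathbb C^N$ are cyclic, with constants $\gamma_0$ and $\gamma_1$.

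The spatial complement of a cyclic family is cyclic. So is the Naimark complement formed with $Y_i=\Psi^iY$, where $E=YY^*$. Indeed, the cyclic shift of the blocks then preserves $\mathcal K$ and maps $Y_i'$ to $Y_{i+1}'$. By (2.11) and induction, there is a cyclic family $(\Psi,E)$ with constant $\gamma_{j-2}$.

*Step 2: an adapted basis of $\ker(E)$.* Let $\omega$ be a primitive $N$th root of unity. The spectral projectors of $\Psi$ are
$$
L_t=\frac1N\sum_{i=1}^N\omega^{-ti}\Psi^i,\qquad t=1,\dots,N.
$$
Compressing $\sum_iE_i=\gamma_{j-2}I$ by $L_t$ gives $L_tEL_t=aL_t$ with $a=\gamma_{j-2}/N$. We claim that $\ker(E)$ has an orthonormal basis $y_1,\dots,y_s$ such that each $y_b$ is annihilated by some $L_{t(b)}$.

Lemma 2.4 gives this whenever $a<1/3$. For $N\ge5$ that inequality always holds, because $\frac N3\cdot\frac{2N}3>N$ implies $\beta_-<N/3$. It also holds for $j=2$, where $a=0$, and for $(N,j)=(4,3)$, where $a=1/4$.

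In the remaining case $(N,j)=(4,4)$, the family from Step 1 is the Naimark complement of four copies of the scalar $1$. It acts on a space of dimension $3$. One of the four $L_t$ therefore vanishes, and any orthonormal basis works.

*Step 3: the left inverse.* Let $\tilde Y_i$ have the columns $\omega^{-it(b)}\Psi^iy_b$, $b=1,\dots,s$. This is an isometry onto $\ker(E_i)$, and column $b$ of $\sum_i\tilde Y_i$ is $NL_{t(b)}y_b=0$. Thus
$$
\sum_i\tilde Y_i\tilde Y_i^*=(N-\gamma_{j-2})I,\qquad\sum_i\tilde Y_i=0 .
$$
Let $Y_i'$ be the Naimark complement (2.10) of this family. By (2.11) its constant is $\gamma_j$. The second identity says that $\iota=\sum_i\iota_i$ maps into $\mathcal K$. Therefore the restriction $J$ of $\gamma_j^{-1/2}\iota^*$ to $\mathcal K$ satisfies
$$
JY_i'=\iota^*\Pi_{\mathcal K}\iota_i=\iota^*\iota_i=I\qquad\text{for all } i.\qquad∎
$$

The last lemma supplies the extremal datasets. It is a variant of the constructions in [2, 7, 8], and a proof is given in Appendix A. A list of integers is *balanced* if its entries differ by at most one.

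**Lemma 2.6.** *Let $l\ge1$ and $0\le m\le Nl$ be integers. On $\mathbb R^l$ there is an orthogonal direct sum of tight families, each with constant $\lfloor m/l\rfloor_N$ or $\lceil m/l\rceil_N$, whose $N$ projectors have balanced ranks with sum $m$.*

*Proof of Theorem 2.1.* Since $\phi_\pi$ is decreasing, we work with $\eta_k$.

*The range is an interval.* The families (1.1) of total rank at most $n+d$ form a compact set, so $\eta_k$ attains a maximum $c_k$. After removing redundant rows and adding zero rows, a maximizer is represented by a matrix $Q\in\mathbb R^{(n+d)\times n}$ with orthonormal columns. For $d\ge1$ such matrices form a connected set. Keep the row partition fixed and join $Q$ to $[I,0]^T$, for which all $P_i$ are projectors and $\eta_k=1$. By continuity, the range of $\eta_k$ is $[1,c_k]$. For $d=0$, (2.5) gives $c_k=1$.

*The inequality $c_k\ge\lfloor x\rfloor_N$.* Apply Lemma 2.6 with $l=k$ and $m=\min(k+d,Nk)$. The resulting projectors $E_i$ commute with their sum $G_0$, and $G_0\succeq\lfloor x\rfloor_NI\succeq I$. Put
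$$
P_1=G_0^{-1}E_1\oplus I_{n-k},\qquad P_i=G_0^{-1}E_i\oplus0\quad(i\ge2).
$$
These matrices satisfy (1.1) and have total rank $m+n-k\le n+d$. On a summand with constant $c$ we have $P_i=E_i/c$, so $F_\pi=\frac c{1+\pi c}I$ and $T_\pi=\phi_\pi(c)I$ there. Hence $\eta_k\ge\lfloor x\rfloor_N$.

*The reverse inequality under (2.2).* If $x\in\Gamma_N$ or $x\ge N$, it follows from (2.5) and $\eta_k\le N$. Otherwise $x$ lies in a gap (2.1) with left end $c=\lfloor x\rfloor_N\ge1$. Then
$$
1+\frac dk<\frac N{N-c},\qquad\text{that is,}\qquad k>\frac{d(N-c)}c . \tag{2.12}
$$
If $x\le\theta_N$, then $c=\gamma_j<\theta_N$ for some $j\ge1$. Lemmas 2.5 and 2.3(b), together with (2.12), give $\lambda_k(G)\le c$.

If $k=n$, choose $l\ge1$ such that $cl/N$ is an integer. Lemma 2.6 with $m=cl$ gives a tight family with constant $c$ and equal ranks. By (2.12), Lemma 2.3(a) applies and gives $\lambda_n(G)\le c$.

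In both cases, Lemma 2.2 yields $\eta_k\le c$.

*The remaining cases.* Here $k<n$, $x<N$ and $x\notin\Gamma_N$. By (2.5), $c_k\le x$. Suppose that $\eta_k=x$ for some dataset. Then (2.5) forces $\eta_{k+1}=\dots=\eta_n=1$.

By [5, Thm. 3.5], whenever $\tau_{\max}$ is an eigenvalue there is a vector $z\ne0$ with $P_iz=z$ for one $i$ and $P_jz=0$ for all $j\ne i$. Restricting all $P_j$ to $z^\perp$ removes one eigenvalue $\tau_{\max}$, and lowers both the dimension and the total rank by one. After $n-k$ such steps we obtain a dataset in $\mathcal D(N,k,d)$ with $\eta_k=x>\lfloor x\rfloor_N$. This contradicts the case $k=n$ proved above. ∎

**Theorem 2.7.** *Let $c_k$ be as in Theorem 2.1, so that $c_k=\lfloor1+d/k\rfloor_N$ under (2.2). The set of values taken on $\mathcal D(N,n,d)$ by the $k$th smallest eigenvalue $\varsigma_k$ of $S_\pi$ is*
$$
\left[\,1+\frac{N-c_k}{\pi N(N-1)(1+\pi c_k)},\ \ 1+\frac1{\pi N(1+\pi)}\,\right].
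$$

*Proof.* By (1.2), $\varsigma_k=((1+\pi N)\tau_k-1)/(N-1)$. Apply this increasing map to the interval of Theorem 2.1. ∎

## 3. Common, isolated and intermediate subspaces

The common and isolated subspaces of [5] are the eigenspaces of $T_\pi$ for $\phi_\pi(N)$ and $\phi_\pi(1)$. That paper also considers the intermediate values $\phi_\pi(N-p)$ for integers $p$ [5, App. B]. Such a value is an eigenvalue if the $Q_i$ share a right singular vector whose singular value is zero for $p$ matrices and is the same for the other $N-p$.

The converse holds for $p=0$ and $p=N-1$ [5, Thms. 3.2 and 3.5], and the conclusion of [5] asks whether it holds in general. We first characterize the eigenvectors that keep the eigenvalue $\phi_\pi(c)$ as $\pi$ varies. The condition involves left singular vectors.

**Theorem 3.1.** *For $z\ne0$ and $c\in[1,N]$, the following are equivalent.*

*(a) $T_\pi z=\phi_\pi(c)z$ for two distinct values of $\pi>0$.*

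*(b) $T_\pi z=\phi_\pi(c)z$ for all $\pi>0$.*

*(c) For each $i$, the vector $Q_iz$ is zero or is a left singular vector of $Q_i$ with singular value $1/\sqrt c$.*

*Proof.* Since $Q_i^T$ is injective on $\operatorname{range}(Q_i)$, statement (c) is equivalent to $P_i^2z=P_iz/c$ for all $i$. It is therefore unaffected by the replacement of $Q_i$ in the proof of Lemma 2.2. In the notation of that proof, it reads $\Delta Qz=Qz/c$. This gives $F_\pi z=(1/c+\pi)^{-1}z$, so (c) implies (b). Clearly (b) implies (a).

If (a) holds for $\pi<\pi'$, then $H_\pi z=H_{\pi'}z=z/c$. The matrix $(\Delta_\perp+\pi I)^{-1}-(\Delta_\perp+\pi'I)^{-1}$ is positive definite, so (2.4) gives $Cz=0$. Hence
$$
\Delta Qz=QQ^T\Delta Qz=QH_\pi z=Qz/c,
$$
which is (c). ∎

The converse proposed in [5] fails in every remaining case, even if the eigenvalue is required to occur for all $\pi$.

**Corollary 3.2.** *For every $N\ge3$ and $1\le p\le N-2$ there is a dataset for which $\phi_\pi(N-p)$ is an eigenvalue of $T_\pi$ for all $\pi>0$, but no shared right singular vector of $Q_1,\dots,Q_N$ lies in the kernel of any $Q_j$.*

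*Proof.* Put $c=N-p\ge2$ and read indices modulo $N$. Let $E_i$ be the projector of $\mathbb R^N$ onto the span of $e_i,\dots,e_{i+c-1}$, and let $g_i=(e_i-e_{i+1})/(2N)\in\operatorname{range}(E_i)$. Define
$$
P_i=\begin{bmatrix}E_i/c&g_i\\g_i^T&1/N\end{bmatrix}.
$$
These matrices sum to $I$. Since $c\|g_i\|^2<1/N$, they are positive semidefinite, with $\ker(P_i)=\ker(E_i)\times\{0\}$. For $z=(\mathbf 1,0)$ we have $P_iz=(E_i\mathbf 1/c,0)$ and $P_i^2z=P_iz/c$. Theorem 3.1 gives the eigenvalue.

A common eigenvector of all $P_i$ that lies in $\ker(P_j)$ has the form $(v,0)$ with $E_jv=0$. The last entry of each $P_i(v,0)$ must vanish, so $g_i^Tv=0$ for all $i$. Thus $v$ is a multiple of $\mathbf 1$, and $E_jv=0$ forces $v=0$. ∎

## 4. The parameter $\pi$

By Lemma 2.2, each $\eta_k$ is nonincreasing in $\pi$ and tends to $\lambda_k(G)$ as $\pi\to0$. Under (2.2), its maximum $c_k$ is nevertheless independent of $\pi$, and a single dataset attains it for all $\pi$. The next result shows that some restriction such as (2.2) is necessary for every $N\ge3$.

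**Proposition 4.1.** *Let $N\ge3$, $n=N$, $d=N(N-2)$ and $k=N-1$, so that $x=N-1/(N-1)$ and $\lfloor x\rfloor_N=N-1$. Then $c_k<x$ for every $\pi>0$, while $c_k\to x$ as $\pi\to0$. In particular, $c_k$ depends on $\pi$, and (2.3) fails for small $\pi$.*

*Proof.* The strict inequality is part of Theorem 2.1. Let $E_i$ be the projector onto $\{e_i,\mathbf 1\}^\perp$, and for $\varepsilon>0$ choose $A_i$ with $A_i^TA_i=e_ie_i^T+\varepsilon E_i$. The row space of $A_i$ is the hyperplane $(\mathbf 1-e_i)^\perp$, so the dataset lies in $\mathcal D(N,n,d)$.

Choose $R$ with positive diagonal. Then $R\to I$ as $\varepsilon\to0$. Since $\operatorname{range}(P_i)=R^{-T}\operatorname{range}(A_i^T)$,
$$
G\to NI-\frac1{N-1}\sum_i(\mathbf 1-e_i)(\mathbf 1-e_i)^T=NI-\frac{I+(N-2)\mathbf 1\mathbf 1^T}{N-1}.
$$
The limit equals $xI$ on the $k$-dimensional space $\mathbf 1^\perp$. For each fixed $\varepsilon$, Lemma 2.2 gives $\liminf_{\pi\to0}c_k\ge\lambda_k(G)$. Letting $\varepsilon\to0$ completes the proof. ∎

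## 5. Comparison with existing bounds

By Theorem 2.1, $c_k=N$ exactly when $k\le d/(N-1)$. For every other index, the lower end of (1.3) is strictly improved. If at least one $A_i$ is rank deficient, we may take $d<(N-1)n$, so such indices exist. If all $A_i$ have full column rank, then $d=(N-1)n$ and we recover (1.3).

The possible spectra of a sum of projectors with given ranks are governed by the Horn–Klyachko inequalities, which have been applied to fusion frames in [1, 9]. The staircase cannot be deduced from these inequalities for $G$, even with the added condition $G\succeq I$.

To see this, take $N=3$ and $n=4$. Let $E_3$ project onto the span of $e_1,e_2$, and put
$$
\tilde G=\tfrac53I-\tfrac23uu^T,\qquad u=(0,1,\sqrt2,0)^T/\sqrt3 .
$$
Then $\tilde G-E_3$ has eigenvalues $1\pm\frac23$ and $1\pm\frac13$. Each of these pairs is the spectrum of a sum of two rank-one projectors in a plane. Hence $\tilde G$ is a sum of three rank-two projectors, and its spectrum is $(\frac53,\frac53,\frac53,1)$.

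For a dataset with the same ranks we have $d=2$, and Lemmas 2.3(b) and 2.5 give $\lambda_3(G)\le\frac32$. The additional information is that $I$ is a sum of matrices supported on the ranges of the $\Pi_i$. It enters the proof through (2.8).

## 6. Applications

The bounds can be evaluated before any factorization is computed. The CIFAR-10 example in [5, §7] has $N=4$, $n=3072$ and $3996$ rows, so $d=924$. With the value $\pi=1/4$ used there, $\phi_\pi(c)=16/(4+c)$ and (1.3) is the interval $[2,\,3.2]$. For every dataset of these sizes with $\operatorname{rank}(A)=n$, Theorem 2.1 gives the following bounds.

| Indices | Bound on $\eta_k$ | Bound on $\tau_k$ |
|---|---|---|
| $k\ge924$ | $\eta_k\le2$ | $\tau_k\ge8/3$ |
| $k>1386$ | $\eta_k\le8/5$ | $\tau_k\ge20/7$ |
| $k>1540$ | $\eta_k\le3/2$ | $\tau_k\ge32/11$ |
| $k>1848$ | $\eta_k\le4/3$ | $\tau_k\ge3$ |
| $k>2772$ | $\eta_k=1$ | $\tau_k=3.2$ |

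The experiment in [5] found an isolated subspace of dimension $300$, and found most eigenvalues to be nearer to $\tau_{\max}$ than to $\tau_{\min}$. The table shows that the sizes alone force at least $300$ isolated directions, and force at least $2149$ eigenvalues into the upper half of the interval. Neither observation therefore indicates special structure in the images.

## 7. Conclusion

We have refined the single eigenvalue interval of [5] into one interval for each eigenvalue, depending on the total rank. Under (2.2) these intervals are exact. This covers both extreme eigenvalues for all $N$, all indices for $N=2$, and all indices outside $d/(N-1)<k<d/(N-3)$ for $N\ge5$. We have also shown that the intermediate eigenvalues of [5] do not characterize shared right singular vectors.

When (2.2) fails, we have proved only $\lfloor x\rfloor_N\le c_k<x$, and Proposition 4.1 shows that a complete formula must involve $\pi$. For $N=4$ we do not know whether the staircase continues through $5/3<x<2$, where Lemma 2.4 no longer applies. Finally, exactness refers to a prescribed bound on the total rank. Prescribing unequal individual ranks may restrict the eigenvalues further.

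## Appendix A. Construction of the extremal families

We prove Lemma 2.6 by induction on $l$. Put $x=m/l$. Spatial complements preserve balanced ranks, and $\Gamma_N$ is symmetric about $N/2$. We may therefore assume that $x\le N/2$.

*Case $x\le1$.* Distribute $m$ distinct coordinate directions as evenly as possible among the $N$ projectors. The summands have constants $0$ and $1$, and only the constant $x$ occurs if $x\in\{0,1\}$.

*Case $1<x\le\gamma_2=N/(N-1)$.* The lines through the $N$ vertices of a centered regular simplex in $\mathbb R^{N-1}$ give a tight family with constant $\gamma_2$ and all ranks one. Take $m-l$ copies of it, and distribute the remaining $l-(N-1)(m-l)\ge0$ coordinate directions evenly. The ranks are balanced and have sum $m$. The constants are $1$ and $\gamma_2$, and only $\gamma_2$ occurs if $x=\gamma_2$.

*Case $\gamma_2<x<2$.* Here $N\ge4$. The decreasing involution $c\mapsto c'=c/(c-1)$ maps $\Gamma_N\cap[\gamma_2,N]$ onto itself. For the two sequences this is (2.11). For the middle interval it holds because $c(N-c)\ge N$ is equivalent to $c+c'\le N$ when $c>1$.

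Put $l'=m-l$. Then $1\le l'<l$ and $m/l'=x'\in(2,N)$. Apply the induction hypothesis to $(l',m)$ and take the Naimark complement of each summand. The ranks are unchanged, and the total dimension becomes $m-l'=l$. The constants $\lfloor x'\rfloor_N$ and $\lceil x'\rceil_N$ become $\lceil x\rceil_N$ and $\lfloor x\rfloor_N$.

*Case $2\le x\le N/2$.* Here $x\le N-2$ and $x(N-x)\ge N$, so $x\in\Gamma_N$. We use the spectral tetris construction of [2] to list $m$ unit vectors whose outer products sum to $xI$.

Start with $w_1=x$. At step $t=1,\dots,l$, append $\lfloor w_t\rfloor$ copies of $e_t$, where $\lfloor\cdot\rfloor$ is the ordinary integer part, and put $y=w_t-\lfloor w_t\rfloor$. If $y=0$, set $w_{t+1}=x$. If $y>0$, also append the two vectors
$$
\sqrt{y/2}\;e_t\pm\sqrt{1-y/2}\;e_{t+1},
$$
and set $w_{t+1}=x-2+y\in(0,x-1)$.

Before step $t$, the outer products sum to $\operatorname{diag}(x,\dots,x,x-w_t,0,\dots,0)$, with $x-w_t$ in position $t$. The trace of this matrix is an integer, and so is $xl$. Hence $w_l$ is an integer, no pair is needed at the last step, and the final sum is $xI$.

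The vectors with a nonzero $t$th entry are consecutive in the list. If step $t-1$ appended no pair, there are at most $\lfloor x\rfloor+2\le N$ of them. Otherwise $w_t<x-1\le N-3$, and there are at most $2+(N-4)+2=N$.

Assign the vectors cyclically to $N$ classes. Vectors in one class have disjoint supports, so their outer products sum to a projector. These $N$ projectors have balanced ranks and sum to $xI$. ∎
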